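# Memoryless Search with Comparative Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether noisy search with comparative feedback needs memory. In a memoryless system every item has a fixed list of links, and the next query is the list of the item that the user has just selected. For the polynomial similarity measure with any sharpness $\theta>0$, we show that two links per item suffice: any $n$ points in fixed dimension $D$ can be linked so that every target is found from every start in $O(\log n)$ expected queries. Up to a large constant depending on $D$ and $\theta$, unlimited memory does no better. The picture changes if every item has $k$ links and all links are reciprocated. For a random start and target, some data on the line then need $\Omega(n/k)$ queries. On the $D$-dimensional grid (with side a power of two), polylogarithmic search with polylogarithmic $k$ is then possible exactly when $\theta\ge D/2$.

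## 1 Introduction

In search with comparative feedback, a retrieval system shows a few items, and the user selects one that resembles the item she has in mind [Cox et al., 2000]. Her choice is random, and it is least reliable when the items are about equally far from her target. Lim and Auer [2011] showed that $O(\log n)$ queries nevertheless suffice for $n$ items. Their algorithm follows the whole session, and computes each query from a posterior distribution over all items.

Many collections are browsed in a more primitive way. Each item has a page with a fixed list of "related items", and the user clicks from page to page. Such a system cannot count answers or keep a record from which to undo a wrong click. All it knows is the item selected last. We study how fast the user of Lim and Auer can search in such a system, if the links are chosen well.

### 1.1 The memoryless model

Let $\mathcal X$ be a set of $n\ge2$ data points with a distance function $d$, and let $T\in\mathcal X$ be the target. A query is a set $\mathcal Q$ of $k\geq 2$ data points. If it contains $T$, the search ends. Otherwise the user selects $q\in\mathcal Q$ with probability

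$$\frac{S(T,q)}{\sum_{q'\in\mathcal Q}S(T,q')},\qquad S(x,y)=d(x,y)^{-\theta},$$

independently of the past. This is the polynomial similarity measure with sharpness $\theta>0$, the only measure that we consider.

A *link structure* with $k$ links assigns a query $\mathcal Q(x)$ to every $x\in\mathcal X$. The search begins at a start item $y_0$. Its $t$-th query is $\mathcal Q(y_{t-1})$, and $y_t$ is the item selected from it. We write $\tau$ for the number of queries. The structure is *reciprocal* if $y\in\mathcal Q(x)$ implies $x\in\mathcal Q(y)$.

### 1.2 Overview of results

Our main result is that in fixed dimension, two fixed links per item give $O(\log n)$ expected queries. The bound holds for each target, and one structure serves all $\theta$ in a given interval. The bound of Lim and Auer is for a random target and known $\theta$. We also show that reciprocal links can be exponentially slower, and we find the sharpness at which this happens on the grid.

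The closest earlier work on memoryless search is [Karbasi et al., 2011], which builds on small-world routing [Kleinberg, 2000]. There the user never errs, and the system draws a fresh random proposal in each step. For a uniform target the bound is $O(\log^2 n)$, provided that the uniform distribution on the data has a bounded doubling constant. Graphs of linear size support approximate nearest neighbor search in doubling metrics in $O(\log n)$ time [Giliberti et al., 2026], but the searcher computes exact distances and has working memory.

The usual remedies for noise are repetition [Karbasi et al., 2012] and backtracking [Feige et al., 1994]. Chumbalov et al. [2023] use backtracking for the present choice rule with $k=2$ in a continuous space. These algorithms keep a state besides the last response. We know of no earlier logarithmic bound for fixed links and a noisy user of this kind.

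Section 2 states the results and Section 3 proves them.

## 2 Results

We write $\|\cdot\|$ for the $\infty$-norm. Logarithms are to base 2.

### 2.1 Two links per item suffice

A link structure is an automaton whose states are the data points, with the constraint that the question asked in a state is the comparison of its two successors. We exploit the fact that a coarse question can be asked with many different pairs of points. The choice among these pairs can then carry information.

- We search from coarse to fine. At level $i$, the query points may be any members of two prescribed blocks of order $2^i$ points.
- Errors are repaired by backtracking. At level $i$ only about $\sqrt i$ past decisions are remembered, which is enough with constant probability.
- Each block is needed by only $2^{O(\sqrt i)}$ states of this algorithm. So every state can have two query points of its own, and the selected point identifies the next state.
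- The remaining links ensure that every point can be shown, including those that represent states.

**Theorem 1.** *For all $D\ge1$, $L\ge1$ and $0<\theta_0\le\theta_1<\infty$ there is a constant $C$ such that every set of $n\ge2$ points in $\mathbb R^D$ has a link structure with $k=2$ and the following property. If $\|x-y\|\le d(x,y)\le L\|x-y\|$ for all data points and $\theta\in[\theta_0,\theta_1]$, then for every target and every start,*

$$\mathrm E[\tau]\le C\log n\qquad\text{and}\qquad\Pr(\tau>jC\log n)\le2^{-j}\quad(j=1,2,\dots).$$

Taking $L=D$ covers all $p$-norms. The order $\log n$ is optimal even with memory, because fewer than $2^{t+1}$ points occur in the first $t$ levels of a binary decision tree. Our constant $C$ is very large, and we do not propose the construction for practical use.

The proof, in Section 3.2, borrows the hierarchy of compressed quadtrees from [Eppstein et al., 2005], point location by a smallest nearby cell from [Har-Peled, 2001], and backtracking from [Feige et al., 1994]. In noise-free routing, a node's position has been used to encode the stage of a search [Abraham et al., 2005].

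### 2.2 Search in a doubling metric

A metric has doubling constant $\lambda$ if every ball is covered by $\lambda$ balls of half the radius. By Assouad's theorem [Assouad, 1983], such a space has a map $f$ into $\mathbb R^D$ with

$$\|f(x)-f(y)\|\le d(x,y)^{1/2}\le L\|f(x)-f(y)\|,$$

where $D$ and $L$ depend only on $\lambda$. A user with distance $d$ and sharpness $\theta$ is also a user with distance $d^{1/2}$ and sharpness $2\theta$. So Theorem 1 implies the following.

**Theorem 2.** *Every $n$-point metric space with doubling constant $\lambda$ has a link structure with $k=2$ and $\mathrm E[\tau]\le C(\lambda,\theta)\log n$ for every target and every start.*

### 2.3 Reciprocal links may be no better than blind browsing

"Related" suggests a symmetric relation, but symmetry can destroy the search. Showing $k$ random items per query and ignoring the responses takes $n/k$ queries on average. On exponentially spaced data, of the kind that Lim and Auer use for their lower bound, reciprocal links gain at most a constant factor over this.

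**Theorem 3.** *Let $\mathcal X=\{2^1,\dots,2^n\}\subset\mathbb R$ with $n\ge4$ and $d(x,y)=|x-y|$. If the start and the target are independent and uniform, then every reciprocal structure with $k$ links has*

$$\mathrm E[\tau]\ge\frac{n}{2^{2\theta+7}\,k}.$$

### 2.4 On the grid, reciprocal links have a threshold at half the dimension

With reciprocal links the user performs a reversible walk in which the link $\{x,y\}$ has weight $S(T,x)S(T,y)$. This product form is known for biased walks [Gómez-Gardeñes and Latora, 2008] and for informed proposals in sampling [Zanella, 2020]. A typical link at distance $r$ from the target thus has weight $r^{-2\theta}$, which competes with the volume $r^D$.

**Theorem 4.** *Let $\mathcal X=\{1,\dots,N\}^D$ with a $p$-norm, where $N\ge4$ is a power of two, and let $n=N^D$. The following bounds hold with constants depending on $D$ and $\theta$.*

*(a) If $\theta<D/2$ and the start and the target are independent and uniform, then every reciprocal structure with $k$ links has $\mathrm E[\tau]=\Omega\big((n/k)^{1-2\theta/D}\big)$.*

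*(b) There is a reciprocal structure with $k\le2\log n$ such that, for every target and every start,*

$$\mathrm E[\tau]=\begin{cases}O(\log^2n)&\theta>D/2,\\ O(\log^4n)&\theta=D/2,\\ O(n^{1-2\theta/D}\log^2n)&\theta<D/2.\end{cases}$$

The structure in (b) is an undirected, $D$-dimensional version of Chord [Stoica et al., 2001].

## 3 Proofs

### 3.1 Preliminaries

In this and the next subsection, constants depend only on $D,L,\theta_0,\theta_1$.

**The user.** Let $p=1/(1+(3L)^{\theta_1})$, and fix an integer $K>2L+1$ with $(2L/(K-1))^{\theta_0}\le p/2$. We use only two facts about the response to a query $\{a,b\}$.

- (U1) If $\|T-a\|\le3\|T-b\|$, then $a$ is selected with probability at least $p$.
- (U2) If $\|T-a\|\le\frac2{K-1}\|T-b\|$, then $b$ is selected with probability at most $p/2$.

For the analysis we let the process continue after $T$ is shown, with the user selecting $T$. Both facts remain true.

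**Blocks.** A dyadic cube is a set $u=2^j(z+[0,1)^D)$ with $j\in\mathbb Z$ and $z\in\mathbb Z^D$. Its side is $\ell(u)=2^j$. Translate $\mathcal X$ into one dyadic cube. Number the points $x_1,\dots,x_n$ in depth-first order, so that the points of any dyadic cube form a *run* of consecutive indices.

Let $m\ge16$ be a constant, to be chosen in Lemma 8. Assume for now that $n\ge2m$, and put $h=\lfloor\log(n/m)\rfloor$. The only *block* of level $h$ is $\mathcal X$. The blocks of level $i$ arise by cutting each block of level $i+1$ into two runs, as evenly as possible. Blocks of level 0 have between $m$ and $2m$ points.

The *sites* of level $i$ are the first points of the blocks of level $i$, together with $x_n$. If they are numbered from 0, the even ones are the sites of level $i+1$.

**Forks.** A *fork* of level $i$ is a dyadic cube that has sites of level $i$ in at least two of its $2^D$ subcubes of half the side. Let $F_i$ be the set of these forks, so that $F_{i+1}\subseteq F_i$.

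If a dyadic cube contains at least two sites, then the smallest dyadic cube containing its sites is a fork, and contains all its other forks. Hence $F_i$ is a tree under inclusion, with at most $2^D$ children per node. The root $\rho$ contains $\mathcal X$ and is the same at all levels, and $F_h=\{\rho\}$. "Ancestor" means proper ancestor in the tree of the level under discussion.

The *owner* of a block is the smallest dyadic cube containing its first point and the next site. It is a fork and contains the block. Every fork owns at least one and at most $2^D$ blocks.

Each step from a fork to its parent adds a site, and the sites of a cube are consecutive. Therefore:

$$\text{if }u'\text{ is the third ancestor of }u,\text{ then }u'\setminus u\text{ contains two consecutive sites.}\tag{1}$$

**Lemma 1.** *Let $y\in\mathbb R^D$ and let $r$ be a power of two. At most $\nu(j):=10^D2^{D(j+1)}$ forks $u\in F_i$ have $\ell(u)\le r$, $\mathrm{dist}(y,u)\le4r$, and at most $j$ ancestors of side at most $r$.*

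*Proof.* Such a fork lies in one of at most $10^D$ dyadic cubes of side $r$. The forks inside that cube form a tree, in which it has depth at most $j$. □

**Ladders.** Fix a total order $\prec$ on $F_0$ in which smaller cubes come first. A fork $u\in F_i$ is a *rung* of $x\in\mathcal X$ if $\mathrm{dist}(x,u)\le\ell(u)$. The rungs of $x$, ordered by $\prec$, form its *ladder* of level $i$. The root is always a rung, and ancestors of rungs are rungs.

Define a graph $\Gamma_i$ on $F_i$. Two forks are adjacent if one is the parent of the other, or if they are consecutive on the ladder of some data point.

**Lemma 2.** *(a) The degrees of $\Gamma_i$ are bounded by a constant depending only on $D$.*

*(b) If $w$ is among the lowest $s$ rungs of $x$ at level $i+1$, then at most $\nu(3s)$ rungs of $x$ lie below $w$ at level $i$.*

*Proof.* (a) A fork $w$ has at most $2^D+1$ tree neighbors.

Suppose that $u$ is directly below $w$ on some ladder. Then $u$ is within distance $3\ell(w)$ of any point of $w$. It has no ancestor of side less than $\ell(w)$, since that would be a rung in between. By Lemma 1 there are at most $\nu(1)$ such $u$.

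Now consider the forks $u$ that are directly above $w$ on some ladder. Let $u^*$ be the largest under $\prec$, say on the ladder of $x$, and put $r=\ell(u^*)$. For each such $u$, some point has both $u$ and $w$ as rungs, so

$$\mathrm{dist}(x,u)\le3\ell(w)+\ell(u)\le4\ell(u).$$

The second ancestor of $u$, if it exists, is therefore a rung of $x$ above $w$, and so has side at least $r$. By Lemma 1 there are at most $\nu(2)$ such $u$.

(b) We first show that if $u\in F_i$ has a third ancestor $u'$, then one of its first three ancestors is in $F_{i+1}$. There is an even site in $u$, and by (1) there is one in $u'\setminus u$. The smallest dyadic cube containing both is the required ancestor.

If (b) fails, Lemma 1 gives a rung with at least $3s+1$ ancestors of side at most $\ell(w)$. The first $3s$ are smaller than $w$, and at least $s$ of those are in $F_{i+1}$. They are rungs below $w$ at level $i+1$, a contradiction. □

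**Lemma 3.** *Let $\kappa=3(2K+2)^D+3$, and suppose that $u\in F_i$ has a $\kappa$-th ancestor $\hat u$. Then $\hat u$ contains a block $B(u)$ of level $i$ whose points all have distance more than $K\ell(u)$ from $u$, and whose owner is within $\Gamma_i$-distance $\kappa+1$ of $u$.*

*Proof.* Let $u=u_0\subset u_1\subset\dots\subset u_\kappa$ be the chain of ancestors. The sets $u_{3j+3}\setminus u_{3j}$ are $(2K+2)^D+1$ disjoint unions of dyadic cubes of side $\ell(u)$. The points within distance $K\ell(u)$ of $u$ are covered by $(2K+2)^D$ such cubes. So some $W=u_{3j+3}\setminus u_{3j}$ contains none of these points.

If one of $u_{3j+1},u_{3j+2},u_{3j+3}$ has a child off the chain, then that child lies in $W$, and we take a block that it owns. Otherwise we take the block that begins at the first of the two sites given by (1). It lies in $W$. Its owner lies in $u_{3j+3}$ but not in $u_{3j}$, and so is on the chain. □

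### 3.2 Proof of Theorem 1

We first describe an algorithm with a small memory, which prescribes only the blocks from which its query points come. Lemma 8 then turns it into links.

Put $s=\nu(\kappa)+1$ and $s'=\nu(3s)$. By Lemma 2(a), a constant $\Delta$ bounds the size of every ball of radius $s+s'$ in every $\Gamma_i$. Let $\varepsilon=1/100$, and choose an integer $g$ with $\Delta e^{-gp^2/8}\le\varepsilon$. None of these constants depends on $m$. A fork is *good* at level $i$ if it is among the lowest $s$ rungs of $T$ at that level.

**Probes.** For $u\in F_i$ fix a block $A(u)$ of level $i$ that it owns. A *probe* of $u$ consists of $g$ queries $\{a,b\}$ with $a\in A(u)$ and $b\in B(u)$. The pair may depend on earlier responses. The probe *accepts* if $b$ is selected fewer than $3pg/4$ times. If $u$ has fewer than $\kappa$ ancestors, we put $\hat u=\rho$ and $B(u)=A(u)$, and the probe accepts whatever the responses are.

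The outcome is *legal* if

$$u\text{ is a rung of }T\ \Longrightarrow\ u\text{ is accepted}\ \Longrightarrow\ \hat u\text{ is a rung of }T.$$

This always holds if $u$ has fewer than $\kappa$ ancestors. Otherwise there are two cases to check.

- If $u$ is a rung, then $\|T-a\|\le2\ell(u)$ and $\|T-b\|\ge(K-1)\ell(u)$. By (U2), $b$ has probability at most $p/2$.
- If $\hat u$ is not a rung, then $\|T-a\|>\ell(\hat u)\ge\|a-b\|$. By (U1), $b$ has probability at least $p$.

By comparison with a binomial and Hoeffding's inequality, the outcome is illegal with probability at most $e^{-gp^2/8}$.

**Rounds.** Let $w\in F_{i+1}$. Its *successors* are the forks of level $i$ within $\Gamma_i$-distance $s'$ of $w$. A *round* at $w$, which we call a round of level $i+1$, probes in a fixed order all forks of level $i$ within $\Gamma_i$-distance $s+s'$ of $w$. A successor $v$ is *confirmed* if

$$v=\min\nolimits_\prec\{\hat u:\ u\text{ is accepted and within }\Gamma_i\text{-distance }s\text{ of }v\}.\tag{2}$$

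The round is *faulty* if some outcome is illegal. Given the past, this has probability at most $\varepsilon$.

**Lemma 4.** *In a round at $w$ that is not faulty, every confirmed successor is good. If $w$ is good, then some successor is confirmed.*

*Proof.* Suppose that $v$ satisfies (2) for legal outcomes. Then $v$ is a rung. If it is not good, consider the $s$ rungs directly below it. They are within distance $s$ of $v$ and are accepted. By Lemma 1 one of them, say $u$, has more than $\kappa$ ancestors of side at most $\ell(v)$. Then $\hat u\prec v$, contradicting (2).

For the second claim, extend the outcomes to all of $F_i$ by accepting an unprobed fork exactly if it is a rung. These outcomes are legal. Let $v$ be the smallest $\hat u$ over all accepted $u\in F_i$. Since $u$ and $\hat u$ are within distance $\kappa\le s$, the fork $v$ satisfies (2), and so it is good.

If $w$ is good, then by Lemma 2(b) both $v$ and $w$ are among the lowest $s'+1$ rungs of level $i$. So $v$ is a successor. All outcomes in (2) then come from actual probes, and $v$ is confirmed. □

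**The descent.** The descent keeps a stack of forks of consecutive levels. Initially it holds only $\rho$, at level $h$. It repeats the following steps.

- Run a round at the top entry. Push the smallest confirmed successor, or pop the top entry if there is none.
- Erase every entry whose level $j$ is such that the top entry has level less than $j-\sqrt j$.

Since $j-\sqrt j$ is increasing for $j\ge1$, erasure removes entries from the old end of the stack. The descent *aborts* if the stack becomes empty. It *arrives* at $w$ if it pushes $w$ at level 0.

**Lemma 5.** *(a) With probability at least $1/2$, the descent arrives at a good fork within $8h$ rounds.*

*(b) Started from any stack, it aborts or arrives within $10h$ rounds with probability at least $1/2$.*

*Proof.* By Lemma 4, if an entry is pushed and later popped, then one of these two rounds is faulty.

(a) An *excursion of length $q$* is a sequence of $2q$ consecutive rounds of which the first pushes an entry and the last pops that entry. Its $q$ pushes are matched with its $q$ pops, so it contains at least $q$ faulty rounds. Given the past, a round therefore begins such an excursion with probability at most $\binom{2q}q\varepsilon^q\le(4\varepsilon)^q$. The sum of these bounds is $1/24$.

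Let $V_j$ be the number of rounds of level $j$, with $V_{h+1}=0$. Such a round is the initial round, or follows a push of level $j$, or follows a pop of level $j-1$. Each push of level $j$ after the first is preceded by a pop of the previous entry of that level. Each pop of level $j<h$ ends an excursion begun at level $j+1$. Hence

$$\mathrm E[V_j]\le1+\tfrac1{24}\big(\mathrm E[V_j]+\mathrm E[V_{j+1}]\big).$$

This also holds for the counts restricted to any finite number of initial rounds. Taking the maximum over $j$ and then the limit gives $\mathrm E[V_j]\le2$. The descent can fail in four ways.

- It pops the initial entry. That entry is good, so this needs a faulty round of level $h$, and has probability at most $2\varepsilon$.
- It pops an entry of level $j-1$ after the entry of level $j$ under it was erased. This ends an excursion begun at level $j$ of length greater than $\sqrt j$. The probability is at most
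$$\sum_{j\ge1}2\sum_{q>\sqrt j}(4\varepsilon)^q\le2\sum_{q\ge1}q^2(4\varepsilon)^q<0.1.$$
- It arrives at a fork that is not good. This needs a faulty round of level 1, and has probability at most $2\varepsilon$.
- It takes more than $8h$ rounds. By Markov's inequality this has probability at most $1/4$.

These probabilities sum to less than $1/2$.

(b) Suppose that the descent survives $10h$ rounds, of which $f$ are faulty. There are at most $h+f$ pops, and at most $h$ more pushes than pops. So $10h\le3h+2f$. Since $\mathrm E[f]\le h/10$, Markov's inequality gives the claim. □

**Scanners.** We now fix most of the links. Let $P$ be a block of level 0 and let $q=\lceil|P|/3\rceil$. For $j=1,\dots,q$, remove a closest pair $\{a_j,b_j\}$ in the norm $\|\cdot\|$ from what is left of $P$. The remaining points $e_1,e_2,\dots$ are called *spare*. There are at most $q$ of them, and at least $m/4$ because $m\ge16$. Put

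$$\mathcal Q(a_j)=\{a_{j+1},b_{j+1}\}\quad(j<q),\qquad\mathcal Q(b_j)=\{a_j,e_j\}.$$

If $e_j$ does not exist, put $\mathcal Q(b_j)=\mathcal Q(a_j)$. These links form the *scanner* of $P$. Its *entry* is the query $\{a_1,b_1\}$. Its *exit* is the query $\mathcal Q(a_q)$, which is specified below.

**Lemma 6.** *For every target, the exit is reached from any query $\{a_j,b_j\}$ within $2m$ responses with probability at least $p^{2m}$. If $T\in P$, then from the entry $T$ is shown within $2m$ responses with probability at least $p^{2m}$.*

*Proof.* We show that $\{a_j,b_j\}$ leads to $\mathcal Q(a_j)$ within two responses with probability at least $p^2$. We may assume that $e_j$ exists. Let $\delta=\|a_j-b_j\|$. Then $e_j$ has distance at least $\delta$ from both $a_j$ and $b_j$.

If $\|T-b_j\|\ge\delta/2$, then $\|T-a_j\|\le3\|T-b_j\|$, and $a_j$ is selected with probability at least $p$. Otherwise $b_j$ is the closer point and is selected with probability at least $p$. In that case $\|T-a_j\|<3\delta/2<3\|T-e_j\|$, so $a_j$ is selected next with probability at least $p$.

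As $q\le m$, this proves the first claim, and the second for targets that are not spare. If $T=e_j$, then $\|T-b_j\|\le2\|T-a_j\|$. So $b_j$ is selected from $\{a_j,b_j\}$ with probability at least $p$, and then $T$ is shown. □

**From the descent to a scanner.** For $w\in F_0$, let $Z(w)$ be the set of data points that have $w$ among their lowest $s$ rungs of level 0. Call the first $\Delta$ forks of $F_0$ under $\prec$ *exceptional*, or all of them if there are fewer.

**Lemma 7.** *(a) $Z(w)$ meets at most $c=2^D\Delta+2\cdot7^D$ blocks of level 0.*

*(b) If $w$ is not exceptional, then one of the $\Delta$ forks directly preceding it under $\prec$, say $w^-$, has the following property. For every $T\in Z(w)$ and every query $\{a,b\}\subset w^-$, both responses have probability at least $p$.*

*Proof.* (a) Let $x\in Z(w)$ lie in the block $P$. The owner of $P$ is a rung of $x$. If its side is less than $\ell(w)$, then it is within $\Gamma_0$-distance $s$ of $w$. This accounts for at most $2^D\Delta$ blocks.

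Otherwise let $I$ be the dyadic cube of side $\ell(w)/2$ that contains $x$. It cannot contain both the first point of $P$ and the next site. So $P$ is the first or the last block that meets $I$. There are at most $7^D$ possibilities for $I$.

(b) One of these $\Delta$ forks has $\Gamma_0$-distance more than $s$ from $w$. Take it as $w^-$. It precedes $w$, so it is not a rung of any $T\in Z(w)$. Hence $\|T-a\|$ and $\|T-b\|$ both exceed $\|a-b\|$, and (U1) applies to both points. □

We can now complete the algorithm. Call the beginning of the descent *home*.

- If the descent aborts, go home.
- If it arrives at a fork $w$ that is not exceptional, ask $c$ queries inside $A(w^-)$. Then enter a scanner determined by the responses. Choose this assignment so that each block meeting $Z(w)$ results from some sequence of responses.
- Arrange in a chain the at most $c\Delta$ blocks that meet $Z(w)$ for some exceptional $w$. The exit of each of their scanners is the entry of the next. If the descent arrives at an exceptional fork, enter the first scanner of the chain.
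- The last scanner of the chain, and every scanner outside it, exits to home.

Outside the scanners, a *state* of the algorithm is a stack together with the responses so far in the current round, or a fork of arrival together with the responses since arrival. A response is recorded as one bit. Each state $\sigma$ prescribes two blocks $A_\sigma,B_\sigma$ of the same level, possibly equal. For each response it prescribes a next state or a scanner to enter.

**Lemma 8.** *For a suitable constant $m$, one can choose spare points $a_\sigma\in A_\sigma$ and $b_\sigma\in B_\sigma$ for all states $\sigma$, such that all chosen points are distinct.*

*Proof.* We count the states that prescribe a given block $P$ of level $i$. First consider states of the descent.

- The fork being probed is within distance $\kappa+1$ of the owner of $P$, which leaves at most $\Delta$ choices.
- Given that fork, there are at most $\Delta$ choices for the top entry, which has level $i+1$.
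- Each further entry has the entry above it as a successor, which again leaves at most $\Delta$ choices.
- By the erasure rule, the number $q$ of further entries satisfies $q\le\sqrt{i+1+q}$, so $q\le\sqrt i+2$.
- There are fewer than $2^{g\Delta}$ sequences of responses within a round.

If $i=0$, then at most $\Delta2^c$ states after arrival also prescribe $P$. In total there are at most $\mu^{1+\sqrt i}$ states, for a constant $\mu$ that does not depend on $m$. Choose an integer $m\ge16$ with

$$m\ge8\sum_{j\ge0}2^{-j}\mu^{1+\sqrt j}.$$

Assign points greedily, in order of increasing level of the blocks. By the end of level $i$, the number of points requested from $P$ and its sub-blocks is at most

$$2\sum_{j\le i}2^{i-j}\mu^{1+\sqrt j}\le2^im/4.$$

Since $P$ has at least $2^im/4$ spare points, every request can be met. □

*Proof of Theorem 1.* Represent the state $\sigma$ by the query $\{a_\sigma,b_\sigma\}$. Let $\mathcal Q(a_\sigma)$ and $\mathcal Q(b_\sigma)$ be the queries that follow the two responses in $\sigma$. Link all unused spare points to the query of the home state. Every point now has two links, which do not depend on $d$, $\theta$ or $T$. A user who follows them executes the algorithm.

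From any start, the first or the second query represents a state or is a scanner pair $\{a_j,b_j\}$. From a state, Lemma 5(b) shows that the user reaches home or a scanner within $O(h)$ queries with probability at least $1/2$. From a scanner pair, Lemma 6 shows that she reaches home within $O(1)$ queries with probability bounded below, because the chain has bounded length.

From home, by Lemma 5(a), she arrives within $O(h)$ queries at some $w$ with $T\in Z(w)$, with probability at least $1/2$. If $w$ is not exceptional, then by Lemma 7 she enters the scanner containing $T$ with probability at least $p^c$. If $w$ is exceptional, that scanner is in the chain. In both cases, by Lemma 6, $T$ is shown within $O(1)$ further queries with probability bounded below.

So there are constants $C'$ and $\gamma>0$ with $\Pr(\tau\le C'\log n)\ge\gamma$ for every target and every start. For $n<2m$ we get the same bound from a single scanner on all of $\mathcal X$, whose exit and spare points lead to its entry. Both claims of the theorem now follow from the Markov property. □

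### 3.3 Proof of Theorem 3

Fix a reciprocal structure and a target $T$. Let $S_x=S(T,x)$ for $x\ne T$ and $S_T=0$, and put

$$\pi(x)=S_x\sum_{y\in\mathcal Q(x)}S_y.$$

By reciprocity, the search ends with the query that follows the first visit to $\mathcal Q(T)$. We write $\Pr_x$ for probabilities with start $x$.

**Lemma 9.** *Let $W$ be the largest sum of $S_x$ over $k$ distinct points. Then $\sum_x\pi(x)\Pr_x(\tau\le t)\le tW^2$ for every integer $t\geq 0$.*

*Proof.* Let $M$ be the user's transition matrix, with the rows of $\mathcal Q(T)$ set to zero. For $y\in\mathcal Q(x)$ we have $\pi(x)M(x,y)\le S_xS_y$. Summing over $x$ and using reciprocity gives $\pi M\le\pi$. So the sum in the lemma equals

$$\sum_{j<t}(\pi M^j)(\mathcal Q(T))\le t\,\pi(\mathcal Q(T))\le tW^2.\qquad\square$$

*Proof of Theorem 3.* Let $T=2^j$ with $j-1\ge3n/4$. There are $\lfloor n/4\rfloor\ge n/8$ such targets. Multiply all similarities by $2^{j\theta}$, which does not change the responses. Then $S_x\le2^\theta$ for all $x$, and $S_x\ge1$ on $U=\{x:x<T\}$.

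Let $k_x=|\mathcal Q(x)\cap U|$ for $x\in U$, and $k_x=0$ otherwise. Then $k_x\le\min\{k,\pi(x)\}$. Of the $kn$ links, at most $kn/4$ begin outside $U$ and at most $kn/4$ end outside $U$. So $\sum_xk_x\ge kn/2$. For $t=\lfloor n/(4^{\theta+1}k)\rfloor$, Lemma 9 gives

$$k\sum_x\Pr\nolimits_x(\tau>t)\ge\sum_xk_x\Pr\nolimits_x(\tau>t)\ge\frac{kn}2-t\,4^\theta k^2\ge\frac{kn}4.$$

For a uniform start, therefore, $\mathrm E[\tau]\ge(t+1)/4\ge n/(4^{\theta+2}k)$. Averaging over the targets loses a factor of at most 8. □

### 3.4 Proof of Theorem 4

For part (b), link two grid points if they differ in exactly one coordinate, by $\pm2^j$ modulo $N$ for some $0\le j<\log N$. Then $k=D(2\log N-1)$. Put

$$H=\sum_{0\le j<\log N}2^{j(D/2-\theta)},\qquad\mathcal E(f)=\sum_{\{x,y\}\text{ linked}}S_xS_y\big(f(x)-f(y)\big)^2.$$

The next lemma uses the path method of [Diaconis and Stroock, 1991].

**Lemma 10.** *There is $\Lambda=O(kH^2)$ such that $\sum_x\pi(x)f(x)^2\le\Lambda\,\mathcal E(f)$ for every $f$ that vanishes on $\mathcal Q(T)\cup\{T\}$.*

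*Proof.* The left side is the sum of $S_xS_y(f(x)^2+f(y)^2)$ over the linked pairs. Name the two points so that $S_x\le S_y$, and use $f(x)^2\le2f(y)^2+2(f(x)-f(y))^2$. This gives

$$\sum_x\pi(x)f(x)^2\le2\mathcal E(f)+3k\sum_yS_y^2f(y)^2.\tag{3}$$

Let $R_j=\{x:2^j\le\|x-T\|<2^{j+1}\}$. For $x\in R_j$, take the first coordinate in which $x$ and $T$ differ by at least $2^j$, and move it by $2^j$ towards $T$. Call the result $\phi(x)$. It is linked to $x$. Iterating $\phi$ gives a path to $T$ with at most $D$ points in each $R_i$. Put

$$E_j^2=4^{-j\theta}\sum_{x\in R_j}\big(f(x)-f(\phi(x))\big)^2,\qquad G_j^2=4^{-j\theta}\sum_{x\in R_j}f(x)^2.$$

Terms with $\phi(x)=T$ vanish, because then $x\in\mathcal Q(T)$. For the others, $S_xS_{\phi(x)}=\Omega(4^{-j\theta})$. Hence $\sum_jE_j^2=O(\mathcal E(f))$.

If the path from $x\in R_j$ passes through $z\in R_i$, then $x\equiv z$ modulo $2^i$ in each coordinate. For a given $z$ there are $O(2^{(j-i)D})$ such $x$. Write $f(x)$ as the sum of its increments along the path, and group them by the set $R_i$ in which they begin. The Cauchy–Schwarz inequality within each group and the triangle inequality in $\ell^2(R_j)$ give

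$$G_j\le O(1)\sum_{i\le j}2^{(j-i)(D/2-\theta)}E_i.$$

By Young's convolution inequality,

$$\sum_yS_y^2f(y)^2\le\sum_jG_j^2=O(H^2)\sum_jE_j^2=O\big(H^2\mathcal E(f)\big).$$

Inserting this into (3) proves the lemma. □

*Proof of Theorem 4.* (a) Every $x\ne T$ has $\pi(x)\ge(k-1)(DN)^{-2\theta}$. The $j$-th nearest grid point to $T$ has distance $\Omega(j^{1/D})$, so $W=O(k^{1-\theta/D})$. For a uniform start, Lemma 9 gives

$$\Pr(\tau\le t)\le\frac1n+O\!\left(t\,(k/n)^{1-2\theta/D}\right).$$

This is at most $1/2$ when $t$ is at most a small constant times $(n/k)^{1-2\theta/D}$, which proves (a).

(b) Let $Y=\mathcal X\setminus(\mathcal Q(T)\cup\{T\})$. From a start outside $Y$ we have $\tau\le2$. The restriction $M_Y$ of $M$ to $Y$ is self-adjoint on $\ell^2(Y,\pi)$, and $\langle f,(I-M_Y)f\rangle_\pi=\mathcal E(f)$ when $f$ is extended by zero. Its entries are nonnegative, so its norm is its largest eigenvalue. By Lemma 10 this is at most $1-1/\Lambda$. For $x\in Y$ we obtain

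$$\Pr\nolimits_x(\tau>t+1)=(M_Y^t\mathbf 1)(x)\le\sqrt{\pi(Y)/\pi(x)}\;e^{-t/\Lambda}.$$

The ratio $\pi(Y)/\pi(x)$ is at most polynomial in $n$. Hence $\mathrm E[\tau]=O(\Lambda\log n)=O(H^2\log^2n)$. In the three cases of the theorem, $H^2$ is $O(1)$, $O(\log^2n)$ and $O(n^{1-2\theta/D})$. □

## 4 Open problems

- How large is the price of having no memory? Theorem 1 bounds it by a constant factor. We do not know whether this factor can tend to 1 as $n\to\infty$, even for equally spaced points on the line.
- For $\theta>D/2$, can a bounded number of reciprocal links give $O(\log n)$ queries on the grid?
- Our lower bounds use a random start. Do they persist if the designer may choose one start item for all users?

## References

[Abraham et al., 2005] Abraham, I., Malkhi, D., and Manku, G. S. (2005). Papillon: Greedy routing in rings. In *Proc. DISC*.

[Assouad, 1983] Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448.

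[Chumbalov et al., 2023] Chumbalov, D., Klein, L., Maystre, L., and Grossglauser, M. (2023). Fast interactive search with a scale-free comparison oracle. arXiv:2306.01814.

[Cox et al., 2000] Cox, I., Miller, M., Minka, T., Papathomas, T., and Yianilos, P. (2000). The Bayesian image retrieval system, PicHunter. *IEEE Trans. Image Processing*, 9(1):20–37.

[Diaconis and Stroock, 1991] Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.*, 1(1):36–61.

[Eppstein et al., 2005] Eppstein, D., Goodrich, M. T., and Sun, J. Z. (2005). The skip quadtree: A simple dynamic data structure for multidimensional data. In *Proc. SoCG*.

[Feige et al., 1994] Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.*, 23(5):1001–1018.

[Giliberti et al., 2026] Giliberti, J., Har-Peled, S., Sauer, J., and Vakilian, A. (2026). Graph-based nearest-neighbor search without the spread. arXiv:2602.06633.

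[Gómez-Gardeñes and Latora, 2008] Gómez-Gardeñes, J. and Latora, V. (2008). Entropy rate of diffusion processes on complex networks. *Phys. Rev. E*, 78:065102.

[Har-Peled, 2001] Har-Peled, S. (2001). A replacement for Voronoi diagrams of near linear size. In *Proc. FOCS*.

[Karbasi et al., 2011] Karbasi, A., Ioannidis, S., and Massoulié, L. (2011). From small-world networks to comparison-based search. arXiv:1107.3059.

[Karbasi et al., 2012] Karbasi, A., Ioannidis, S., and Massoulié, L. (2012). Comparison-based learning with rank nets. In *Proc. ICML*. arXiv:1206.4674.

[Kleinberg, 2000] Kleinberg, J. (2000). The small-world phenomenon: An algorithmic perspective. In *Proc. STOC*.

[Lim and Auer, 2011] Lim, S. H. and Auer, P. (2011). Noisy search with comparative feedback. In *Proc. UAI*. arXiv:1202.3741.

[Stoica et al., 2001] Stoica, I., Morris, R., Karger, D., Kaashoek, M. F., and Balakrishnan, H. (2001). Chord: A scalable peer-to-peer lookup service for Internet applications. In *Proc. SIGCOMM*.

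[Zanella, 2020] Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.*, 115(530):852–865.
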